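\documentclass[11pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,float,algorithm,algpseudocode,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\|}{\|}
\DeclareMathOperator{\Zer}{Zer}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Id}{Id}
\newcommand{\GO}{\operatorname{Gap}_{\mathrm{opt}}}
\newcommand{\GF}{\operatorname{Gap}_{\mathrm{feas}}}
\newcommand{\eps}{\varepsilon}
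\newcommand{\eqdef}{\triangleq}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cO}{\mathcal O}
\newcommand{\oA}{\mathsf A}
\newcommand{\oB}{\mathsf B}
\newcommand{\oC}{\mathsf C}
\newcommand{\oE}{\mathsf E}
\newcommand{\oF}{\mathsf F}
\newcommand{\oG}{\mathsf G}
\newcommand{\oJ}{\mathsf J}
\newcommand{\oM}{\mathsf M}

\title{Optimal and near-optimal complexity of hierarchical variational inequalities with cocoercive and convex--concave lower levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a monotone Lipschitz variational inequality posed on the solution set of a monotone inclusion in a real Hilbert space. Without strong monotonicity or error bounds, the known guarantees for bringing the optimality and feasibility gaps below $\eps$ are of order $\eps^{-2}$. We let an auxiliary sequence measure the infeasibility of the iterates and use this measurement to steer the Tikhonov parameter. The complexity becomes $\cO(\eps^{-3/2})$ for a cocoercive lower level, and $\cO(\eps^{-1}\log\log\eps^{-1})$ for a convex--concave game or an affine problem with known adjoint. Both bounds are cases of one estimate, valid for every Lipschitz monotone lower level with a convex term of bounded domain. We prove that the first bound is optimal among deterministic methods and that the second is optimal up to the double logarithm. If feasibility is measured by the residual, order $\eps^{-2}$ evaluations remain necessary even for convex--concave games.
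\end{abstract}

\section{Introduction}

Equilibrium problems often have many solutions, and a second equilibrium problem can be used to choose among them. Given a maximally monotone operator $\oM$ and a monotone Lipschitz operator $\oG$ on a real Hilbert space $\cH$, this leads to the problem
\begin{equation}\label{eq:P}\tag{P}
\text{find }u\in\cS_0\eqdef\Zer(\oM)\text{ such that }\inner{\oG u,v-u}\ge0\quad\forall v\in\cS_0 .
\end{equation}
As in Cortild, Marschner and Staudigl \cite{CMS}, a candidate $x$ is assessed by
\[
\GO(x)\eqdef\sup_{v\in\cS_0}\inner{\oG v,x-v},\qquad
\GF(x)\eqdef\sup_{(u,\xi)\in\Gr(\oM)}\inner{\xi,x-u}.
\]
We call $x$ an \emph{$(\eps_1,\eps_2)$-solution} if $\GO(x)\le\eps_1$ and $\GF(x)\le\eps_2$. We ask how the cost of finding one depends on the structure of $\oM$, with two families of problems in mind.

\begin{example}[Selection in a Zero-Sum Game]
Let $\cS_0$ be the set of saddle points of a convex--concave function. If $\oG$ is a gradient, \eqref{eq:P} asks for the best equilibrium. If $\oG$ is the pseudo-gradient of a monotone game, a second game is played on the equilibria of the first.
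\end{example}

\begin{example}[Fixed-Point Constraints]
Let $\mathsf T$ be nonexpansive, let $X$ be a closed ball containing one of its fixed points, and let $\oM$ be the sum of the cocoercive operator $\Id-\mathsf T$ and the normal cone of $X$. Then $\cS_0$ is the set of fixed points in $X$. This is the setting of hybrid steepest descent \cite{Yam}, here with a merely monotone $\oG$.
\end{example}

\subsection{Contributions}

For merely monotone $\oG$ and $b\in(0,1)$, the main theorem of \cite{CMS} gives, after $N$ iterations and up to logarithms,
\begin{equation}\label{eq:old}
\GO\le\cO(N^{-(1-b)}),\qquad \GF\le\cO(N^{-\min\{b,1-b\}}).
\end{equation}
We consider $\oM=\oF+\partial r$ and split $\oF$ into a part generated by a convex--concave function, a $1/c$-cocoercive part, and a monotone part with one-sided Lipschitz constant $\ell$. Every monotone $L$-Lipschitz $\oF$ has such a splitting. Let $D$ bound the diameter of $\dom r$. Our results are as follows.

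\begin{itemize}
\item \textbf{Faster rates.} For $\eps_2\le LD^2$, Theorem \ref{thm:main} gives an $(\eps_1,\eps_2)$-solution in
\begin{equation}\label{eq:new}
\cO\left(\frac{L_\oG D^2}{\eps_1}+\Lambda\,\frac{LD^2}{\eps_2}\left(1+\sqrt{\frac{cD^2}{\eps_2}}+\frac{\ell D^2}{\eps_2}\right)\right)
\end{equation}
iterations, inner iterations included. The factor $\Lambda$ is at most of order $\log\log\eps_1^{-1}$, and it is a constant once the bracket is at least of order $\log\eps_1^{-1}$.
\item \textbf{Lower bounds.} Theorem \ref{thm:lower} matches \eqref{eq:new}, apart from $\Lambda$, in all parameters whenever the bracket is $\cO(C_\oG D/\eps_1)$. Here $C_\oG$ bounds $\norm{\oG}$ on $\dom r$.
\item \textbf{Gap versus residual.} Proposition \ref{prop:res} shows that the speed-up for games is impossible if $\GF$ is replaced by $\dist(0,\oM x)$.
\end{itemize}

\begin{center}
\renewcommand{\arraystretch}{1.25}
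\begin{tabular}{|l|c|c|c|}\hline
Lower level & $\GO\le$ & $\GF\le$ & Lower bound, $\eps_1=\eps_2=\eps$\\\hline
Convex--concave ($c=\ell=0$) & $\cO(1/N)$ & $\cO(\log\log N/N)$ & $\Omega(\eps^{-1})$\\
Cocoercive ($\ell=0$) & $\cO(1/N)$ & $\cO(N^{-2/3})$ & $\Omega(\eps^{-3/2})$\\
No structure & $\cO(1/N)$ & $\cO(N^{-1/2})$ & $\Omega(\eps^{-2})$\\\hline
\end{tabular}
\end{center}
The subject of this paper is the first two rows and the dependence on $c$ and $\ell$. The last row is the limiting case, in which the exponent $2$ is unchanged. The closest earlier results are the following.

\begin{itemize}
\item Regularized extragradient methods \cite{SY,ACF,DMSS} have rates $\cO(N^{-(1-b)})$ for optimality and $\cO(N^{-b})$ for feasibility. Under a summability condition, the fast diagonal method of \cite{BCCH} attains these exponents for the absolute optimality gap of an average and the residual of the last iterate. All of these bounds give $\eps^{-2}$ at best. Faster rates are known for strongly monotone $\oG$ \cite{SY,CMS,DMSS} and under weak sharpness of order one \cite{SY}. We assume neither. The first row of the table is even better than the rates $\cO(1/N)$ and $\cO(\log N/N)$ that \cite{CMS} derives from strong monotonicity.
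\item For simple bilevel \emph{optimization}, near-optimal methods search for the optimal upper-level value by bisection \cite{WSJ,ZCXZ,JSSW}. A similar search computes optimal equilibria of extensive-form games in \cite{ZFA}. Problem \eqref{eq:P} has in general no objective function, so there is no value to search for.
\end{itemize}

Several of our tools are classical. The inner loop is Tseng's iteration \cite{Tseng} with the usual ergodic estimate \cite{Nem,MS}. Convex--concave descriptions of monotone operators appear in \cite{Krauss,JN}, and separating hyperplanes taken at an intermediate point of a segment in \cite{SS}. That a violated constraint gives progress towards every feasible point is the principle of Polyak's switching method \cite{Polyak}. Bisection on a multiplier, and mixing the two bracketing solutions, are known from Lagrangian methods \cite{JV,Xu}. The lower bounds use resisting oracles and chain matrices \cite{NY,OX}. The steps specific to this paper are the certificate in Proposition \ref{prop:key}, its use to control the Tikhonov parameter, and the calibration of the hard instances to $c$ and $\ell$.

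\paragraph{Organization of the paper.}
Section \ref{sec:algo} describes the method and Section \ref{sec:analysis} analyzes it. Section \ref{sec:split} lists splittings and treats nonsmooth games. Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:conc} the remaining questions.

\subsection{Notation and Definitions}

For standard facts on monotone operators we refer to \cite{BC}. We write $\oJ_\oA=(\Id+\oA)^{-1}$ for the resolvent, $\nabla_1,\nabla_2$ for partial gradients, and $s_+=\max\{s,0\}$. Both gap functions are suprema of continuous affine functions, hence convex and weakly lower semicontinuous.

\section{Outline of the Algorithm}\label{sec:algo}

The following two assumptions hold throughout Sections \ref{sec:algo} and \ref{sec:analysis}.

\begin{assumption}\label{ass:1}
We have $\oM=\oF+\partial r$ and $\cS_0\neq\varnothing$. The function $r$ is proper, convex and lower semicontinuous, and $X\eqdef\dom r$ has diameter at most $D>0$. The operator $\oG\colon\cH\to\cH$ is monotone and $L_\oG$-Lipschitz, and $\norm{\oG x}\le C_\oG$ on $X$, with $C_\oG>0$.
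\end{assumption}

\begin{assumption}\label{ass:2}
We have $\oF=\oF_\Phi+\oC+\oE$, and there are $c,\ell\ge0$ and $L>0$ such that, for all $x,y\in\cH$:
\begin{enumerate}
\item $\oF_\Phi x=\nabla_1\Phi(x,x)$, where $\Phi\colon\cH\times\cH\to\R$ is differentiable, convex in its first argument, concave in its second, and $\Phi(x,x)=0$;
\item $\norm{\oC x-\oC y}^2\le c\,\inner{\oC x-\oC y,x-y}$;
\item $0\le\inner{\oE x-\oE y,x-y}\le\ell\norm{x-y}^2$;
\item $\nabla\Phi$, $\oC$ and $\oE$ are Lipschitz, with constants whose sum is at most $L$.
\end{enumerate}
\end{assumption}

\begin{remark}
Any monotone $L$-Lipschitz $\oF$ satisfies Assumption \ref{ass:2} with $\Phi=0$, $\oC=0$, $\oE=\oF$ and $\ell=L$. Better choices are given in Section \ref{sec:split}.
\end{remark}

Differentiating $\Phi(x,x)=0$ gives $\nabla_2\Phi(x,x)=-\oF_\Phi x$. Convexity and concavity then imply
\begin{equation}\label{eq:sandwich}
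\inner{\oF_\Phi y,x-y}\le\Phi(x,y)\le\inner{\oF_\Phi x,x-y}.
\end{equation}
Thus $\oF$ is monotone and continuous, and $\oM$ is maximally monotone. Testing the gaps with points of $\cS_0$ gives
\begin{equation}\label{eq:trivial}
\GF(x)\ge0,\qquad \GO(x)\ge-C_\oG\dist(x,\cS_0)\ge-C_\oG D\qquad\forall x\in X.
\end{equation}

Fix a starting point $w_0\in X$ and tolerances $\eps_1,\eps_2>0$. The method uses the parameters
\begin{gather}
\delta\eqdef\frac{\eps_2}{11},\qquad
\Gamma\eqdef1+\sqrt{\frac{cD^2}{\delta}}+\frac{4\ell D^2}{\delta},\qquad t\eqdef\frac1\Gamma,\label{eq:par1}\\
J\eqdef\Big\lceil\log_2\Big(4+\frac{8C_\oG D}{\eps_1}\Big)\Big\rceil,\qquad
\beta_{\max}\eqdef\frac{2t\delta}{\eps_1},\qquad\beta_{\min}\eqdef2^{-J}\beta_{\max}.\label{eq:par2}
\end{gather}
They satisfy $t\in(0,1]$ and
\begin{equation}\label{eq:par3}
\frac{ct^2D^2}{4}+\ell tD^2\le\frac\delta2,\qquad
4\beta_{\min}\le\min\Big\{\beta_{\max},\frac{t\delta}{C_\oG D}\Big\}.
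\end{equation}

\subsection{Inner Loop}

The inner loop updates a pair $(x,y)$. The point $x$ is the candidate, and $y$ searches for evidence that $x$ is infeasible. Only $x$ is regularized by $\oG$. With $m\eqdef(1-t)x+ty$, define
\begin{align*}
a(x,y)&\eqdef\nabla_1\Phi(x,m)+\oC m+\oE m,\\
b(x,y)&\eqdef-\nabla_2\Phi(x,y)+\oC m+\oE x,\\
\theta(x,y)&\eqdef\Phi(x,y)+\inner{\oC m+\oE x,x-y}+r(x)-r(y)\qquad(x,y\in X).
\end{align*}
For a Tikhonov parameter $\beta>0$, let
\[
\oA(x,y)\eqdef\partial r(x)\times\partial r(y),\qquad
\oB_\beta(x,y)\eqdef\big(a(x,y)+\beta\oG x,\ b(x,y)\big).
\]

\begin{algorithm}[H]
\caption{Function $\mathtt{Inner}(w,\beta,\tau)$}\label{alg:inner}
\begin{algorithmic}
\State Set $K=\lceil\tau(2L+\beta L_\oG)\rceil$, $\gamma=\tau/K$ and $z_1=(w,w_0)$.
\For{$k=1,\dots,K$}
\State $p_k=(x_k,y_k)=\oJ_{\gamma\oA}(z_k-\gamma\oB_\beta z_k)$
\State $z_{k+1}=p_k-\gamma(\oB_\beta p_k-\oB_\beta z_k)$
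\EndFor
\State Let $\bar x=\frac1K\sum_kx_k$, let $w^+$ be the first component of $z_{K+1}$, and compute $g$ by \eqref{eq:g}.
\State \textbf{return} $(\bar x,w^+,g)$
\end{algorithmic}
\end{algorithm}

The points $x_k,y_k$ lie in $X$. We write $a_k,b_k,\theta_k,m_k$ for the values of $a,b,\theta,m$ at $p_k$. The \emph{certificate} $g$ is defined by
\begin{align}
h(u)&\eqdef\frac1K\sum_{k=1}^K\big[\theta_k+\inner{b_k,y_k-u}+r(y_k)-r(u)\big],\notag\\
g&\eqdef\frac{ct^2D^2}{4}+\frac{D^2}{2\tau}+\max_{u\in X}\Big\{h(u)-\frac{\norm{u-w_0}^2}{2\tau}\Big\}.\label{eq:g}
\end{align}
The maximum is attained at $\oJ_{\tau\partial r}(w_0-\gamma\sum_kb_k)$, so it costs one proximal step. By an \emph{iteration} we always mean one pass through the loop of Algorithm \ref{alg:inner}. It uses two proximal steps and a bounded number of evaluations of $\Phi,\nabla\Phi,\oC,\oE,\oG$ and $r$.

\subsection{Restarting Procedure}

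The outer loop compares $g$ with $3\delta$. A large certificate calls for a smaller $\beta$, and a small one permits a larger $\beta$. If $\Gamma\ge J$, we use many short runs, each continuing from the previous one. If $\Gamma<J$, we use a few long runs from $w_0$.

\begin{algorithm}[H]
\caption{Feedback on the Tikhonov parameter (used if $\Gamma\ge J$)}\label{alg:walk}
\begin{algorithmic}
\State Set $I=\lceil6\Gamma\rceil$ and $\beta_0=\beta_{\min}$.
\For{$n=0,\dots,I-1$}
\State $(\bar x_n,w_n^+,g_n)=\mathtt{Inner}(w_n,\beta_n,D^2/\delta)$
\State If $g_n\le3\delta$, set $\lambda_n=1$ and $\beta_{n+1}=\min\{2\beta_n,\beta_{\max}\}$. \Comment{full step}
\State If $g_n>3\delta$, set $\lambda_n=3\delta/g_n$ and $\beta_{n+1}=\beta_n/2$. \Comment{damped step}
\State $w_{n+1}=(1-\lambda_n)w_n+\lambda_nw_n^+$
\EndFor
\State \textbf{return} $\hat x=\sum_n\lambda_n\beta_n\bar x_n\big/\sum_n\lambda_n\beta_n$
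\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Bisection on the exponent of the Tikhonov parameter (used if $\Gamma<J$)}\label{alg:bis}
\begin{algorithmic}
\State Let $\bar x^j,g^j$ denote the outputs of $\mathtt{Inner}(w_0,2^{-j}\beta_{\max},\Gamma D^2/\delta)$, computed when first needed.
\State If $g^0\le3\delta$, \textbf{return} $\hat x=\bar x^0$. Otherwise set $i=0$ and $j=J$.
\While{$j>i+1$}
\State Let $k=\lfloor(i+j)/2\rfloor$. If $g^k>3\delta$, set $i=k$; otherwise set $j=k$.
\EndWhile
\State \textbf{return} $\hat x=\lambda\bar x^i+(1-\lambda)\bar x^j$, where $\lambda g^i+(1-\lambda)g^j=3\delta$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:analysis}

We first show that the certificate controls both gaps, then analyze the two outer loops, and finally count iterations.

\subsection{Convergence Analysis of Inner Loop}

Equip $\cH\times\cH$ with the inner product $\inner{(x,y),(x',y')}_t\eqdef\inner{x,x'}+t\inner{y,y'}$ and its norm $\norm\cdot_t$. The operator $\oB_\beta$ need not be monotone, but the basic estimate for Tseng's iteration uses only Lipschitz continuity.

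\begin{lemma}\label{lem:fbf}
Let $q_k\eqdef(z_k-z_{k+1})/\gamma$. Then $q_k\in\oA p_k+\oB_\beta p_k$, and for every $z\in\cH\times\cH$,
\[
\frac1K\sum_{k=1}^K\inner{q_k,p_k-z}_t\le\frac{\norm{z_1-z}_t^2-\norm{z_{K+1}-z}_t^2}{2\tau}.
\]
\end{lemma}
\begin{proof}
The inclusion follows from $z_k-\gamma\oB_\beta z_k-p_k\in\gamma\oA p_k$ and the formula for $z_{k+1}$.

Consider two pairs at $\norm\cdot_t$-distance $s$, and denote differences by $\Delta$. We have $\norm{\Delta x}\le s$, $\norm{\Delta m}^2\le(1-t)\norm{\Delta x}^2+t\norm{\Delta y}^2\le s^2$, and $t(\norm{\Delta x}^2+\norm{\Delta y}^2)\le s^2$. Hence $\norm{\Delta a}\le\sqrt2Ls$ and $\sqrt t\norm{\Delta b}\le Ls$. So $\oB_\beta$ is $(2L+\beta L_\oG)$-Lipschitz for $\norm\cdot_t$, and the choice of $\gamma$ gives $\norm{z_{k+1}-p_k}_t\le\norm{z_k-p_k}_t$. Therefore
\begin{align*}
2\gamma\inner{q_k,p_k-z}_t&=\norm{z_k-z}_t^2-\norm{z_{k+1}-z}_t^2+\norm{z_{k+1}-p_k}_t^2-\norm{z_k-p_k}_t^2\\
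&\le\norm{z_k-z}_t^2-\norm{z_{k+1}-z}_t^2 .
\end{align*}
Sum over $k$ and use $K\gamma=\tau$.
\end{proof}

The next lemma is where the three parts of $\oF$ behave differently. The part $\oF_\Phi$ causes no error. Relative to $\theta$, the part $\oC$ causes an error of order $t^2$, and $\oE$ one of order $t$.

\begin{lemma}\label{lem:cut}
Let $x,y\in X$, $(u,\xi)\in\Gr(\oM)$ and $v\in\cS_0$. Then
\begin{align}
\inner{\xi,x-u}&\le\theta(x,y)+\inner{b(x,y),y-u}+r(y)-r(u)+\tfrac14ct^2D^2,\label{eq:cut1}\\
\inner{a(x,y),x-v}+r(x)-r(v)&\ge t\,\theta(x,y)-\ell t^2D^2.\label{eq:cut2}
\end{align}
\end{lemma}
\begin{proof}
Note that $m\in X$ and that $x-m=t(x-y)$ has norm at most $tD$. If $c>0$, then
\[
\inner{\oC u-\oC m,x-u}\le\inner{\oC u-\oC m,x-m}-\tfrac1c\norm{\oC u-\oC m}^2\le\tfrac c4\norm{x-m}^2 .
\]
If $c=0$, then $\oC$ is constant and the left side vanishes. Using also \eqref{eq:sandwich}, monotonicity of $\oE$, and $\xi-\oF u\in\partial r(u)$, we get
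\[
\inner{\xi,x-u}\le\Phi(x,u)+\inner{\oC m+\oE x,x-u}+r(x)-r(u)+\tfrac14ct^2D^2 .
\]
Inserting $\Phi(x,u)\le\Phi(x,y)+\inner{\nabla_2\Phi(x,y),u-y}$ proves \eqref{eq:cut1}.

For \eqref{eq:cut2}, put $\psi(x')\eqdef\Phi(x',m)+\inner{\oC m+\oE m,x'-m}+r(x')-r(m)$. By convexity of $\Phi(\cdot,m)$, the left side of \eqref{eq:cut2} is at least $\psi(x)-\psi(v)$. By \eqref{eq:sandwich}, monotonicity of $\oC+\oE$, and $-\oF v\in\partial r(v)$,
\[
\psi(v)\le\inner{\oF v,v-m}+r(v)-r(m)\le0 .
\]
Concavity and $\Phi(x,x)=0$ give $\Phi(x,m)\ge t\Phi(x,y)$, and convexity gives $r(x)-r(m)\ge t(r(x)-r(y))$. Hence
\[
\psi(x)\ge t\,\theta(x,y)-\inner{\oE x-\oE m,x-m}\ge t\,\theta(x,y)-\ell t^2D^2 .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:key}
Let $w\in\cH$, $\beta>0$, $\tau\ge D^2/\delta$ and $(\bar x,w^+,g)=\mathtt{Inner}(w,\beta,\tau)$. Then $\bar x\in X$,
\begin{equation}\label{eq:key1}
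0\le\GF(\bar x)\le g,
\end{equation}
and, for all $v\in\cS_0$,
\begin{equation}\label{eq:key2}
\beta\inner{\oG v,\bar x-v}\le t(\delta-g)+\frac{\norm{w-v}^2-\norm{w^+-v}^2}{2\tau}.
\end{equation}
\end{proposition}
\begin{proof}
The point $\bar x$ lies in $X$ by convexity. Averaging \eqref{eq:cut1} over the pairs $p_k$ gives $\inner{\xi,\bar x-u}\le h(u)+\frac14ct^2D^2$ for all $(u,\xi)\in\Gr(\oM)$. The right side is at most $g$, because $\norm{u-w_0}\le D$. With \eqref{eq:trivial}, this proves \eqref{eq:key1}.

Now let $u$ be the maximizer in \eqref{eq:g} and $z=(v,u)$. The inclusion in Lemma \ref{lem:fbf} and the subgradient inequality give
\begin{align*}
\inner{q_k,p_k-z}_t\ge{}&\beta\inner{\oG x_k,x_k-v}+\inner{a_k,x_k-v}+r(x_k)-r(v)\\
&+t\big[\inner{b_k,y_k-u}+r(y_k)-r(u)\big].
\end{align*}
Apply monotonicity of $\oG$ and \eqref{eq:cut2}, average over $k$, and use Lemma \ref{lem:fbf}. This yields
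\[
\beta\inner{\oG v,\bar x-v}+t\,h(u)-\ell t^2D^2\le\frac{\norm{w-v}^2+t\norm{w_0-u}^2-\norm{w^+-v}^2}{2\tau}.
\]
By \eqref{eq:g}, this is \eqref{eq:key2} with $\delta$ replaced by $\frac14ct^2D^2+\ell tD^2+D^2/(2\tau)$. That number is at most $\delta$ by \eqref{eq:par3}.
\end{proof}

The term $-tg$ in \eqref{eq:key2} is what the analysis behind \eqref{eq:old} lacks. A run that fails to certify feasibility has a better optimality bound, and both outer loops use this surplus to cancel the optimality error of the nearly feasible runs.

\subsection{Convergence Analysis of Restarting Procedure}

\begin{lemma}[Feedback]\label{lem:walk}
If $\Gamma\ge J$, Algorithm \ref{alg:walk} returns an $(\eps_1,\eps_2)$-solution $\hat x\in X$.
\end{lemma}
\begin{proof}
Let $W\eqdef\sum_n\lambda_n\beta_n$. Let $I_d$ be the number of damped steps, $I_+$ the number of full steps with $\beta_n<\beta_{\max}$, and $I_0$ the number of full steps with $\beta_n=\beta_{\max}$. The integer $\log_2(\beta_n/\beta_{\min})$ starts at $0$ and never exceeds $J$. Hence $I_+-I_d\le J$, and $I=I_++I_0+I_d\le J+I_0+2I_d$. Since $I\ge6\Gamma$ and $J\le\Gamma$,
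\begin{equation}\label{eq:count}
I-3I_d\le\tfrac12(3J-I)+\tfrac32I_0\le\tfrac32(I_0-\Gamma).
\end{equation}

\emph{Optimality.} Fix $v\in\cS_0$. By convexity of the squared norm,
\[
\lambda_n\big(\norm{w_n-v}^2-\norm{w_n^+-v}^2\big)\le\norm{w_n-v}^2-\norm{w_{n+1}-v}^2 .
\]
The number $\lambda_n(\delta-g_n)$ is at most $\delta$ at a full step, as $g_n\ge0$, and at most $-2\delta$ at a damped step. Multiply \eqref{eq:key2} by $\lambda_n$ and sum over $n$. With $\tau=D^2/\delta$ we obtain $W\inner{\oG v,\hat x-v}\le t\delta(I-3I_d)+\delta/2$. By \eqref{eq:count} and $t\Gamma=1$,
\begin{equation}\label{eq:walkopt}
W\,\GO(\hat x)\le\tfrac32t\delta I_0-\delta .
\end{equation}
Since $W\ge I_0\beta_{\max}=2t\delta I_0/\eps_1$, it follows that $\GO(\hat x)\le\eps_1$.

\emph{Feasibility.} If $I_0\ge1$, then $W\ge\beta_{\max}$. If $I_0=0$, then \eqref{eq:walkopt} and \eqref{eq:trivial} give $W\ge\delta/(C_\oG D)$. In both cases $W\ge4\beta_{\min}$, by \eqref{eq:par3}.

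Let $\Sigma_f$ and $\Sigma_d$ be the sums of $\beta_n$ over the full and the damped steps, so that $\Sigma_f\le W$. The increment $\beta_{n+1}-\beta_n$ is at most $\beta_n$ at a full step and equals $-\beta_n/2$ at a damped step. Hence $0<\beta_I\le\beta_{\min}+\Sigma_f-\Sigma_d/2$, and
\[
\Sigma_f+\Sigma_d\le3\Sigma_f+2\beta_{\min}\le\tfrac72W .
\]
Finally, $\lambda_ng_n\le3\delta$ at every step. Convexity and \eqref{eq:key1} give
\[
\GF(\hat x)\le\frac1W\sum_n\lambda_n\beta_ng_n\le\frac{3\delta(\Sigma_f+\Sigma_d)}{W}\le\frac{21}2\delta\le\eps_2 .\qedhere
\]
\end{proof}

\begin{lemma}[Bisection]\label{lem:bis}
Algorithm \ref{alg:bis} returns an $(\eps_1,\eps_2)$-solution $\hat x\in X$.
\end{lemma}
\begin{proof}
Here $\norm{w_0-v}^2/(2\tau)\le t\delta/2$ for $v\in\cS_0$, so \eqref{eq:key2} gives
\begin{equation}\label{eq:bis}
2^{-j}\beta_{\max}\GO(\bar x^j)\le t\big(\tfrac32\delta-g^j\big),\qquad j=0,\dots,J.
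\end{equation}
If $g^0\le3\delta$, then $\GF(\bar x^0)\le3\delta$ and, as $g^0\ge0$, also $\GO(\bar x^0)\le\frac32t\delta/\beta_{\max}\le\eps_1$.

Suppose $g^0>3\delta$. By \eqref{eq:bis}, \eqref{eq:trivial} and \eqref{eq:par3}, $g^J\le\frac32\delta+\beta_{\min}C_\oG D/t\le3\delta$. The loop therefore maintains $g^i>3\delta\ge g^j$; no monotonicity of $j\mapsto g^j$ is needed. At termination $j=i+1$ and $\lambda\in[0,1)$. By convexity and \eqref{eq:key1}, $\GF(\hat x)\le3\delta$. By convexity, \eqref{eq:bis} and $g^j\ge0$,
\[
\frac{2^{-i}\beta_{\max}}{t}\GO(\hat x)\le\lambda\big(\tfrac32\delta-g^i\big)+2(1-\lambda)\big(\tfrac32\delta-g^j\big)\le3\delta-\lambda g^i-(1-\lambda)g^j=0 .\qedhere
\]
\end{proof}

\subsection{Total Complexity Analysis}

\begin{theorem}[Main Theorem]\label{thm:main}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold, let $\eps_1,\eps_2>0$, and define $\Gamma$ and $J$ by \eqref{eq:par1}--\eqref{eq:par2}. If $\Gamma\ge J$, run Algorithm \ref{alg:walk} and put $\Lambda=7$. Otherwise run Algorithm \ref{alg:bis} and put $\Lambda=3+\log_2J$. The output $\hat x\in X$ has the following properties.
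\begin{itemize}
\item[(a)] $-C_\oG\dist(\hat x,\cS_0)\le\GO(\hat x)\le\eps_1$ and $0\le\GF(\hat x)\le\eps_2$.
\item[(b)] The total number of iterations is at most
\[
\frac{14L_\oG D^2}{\eps_1}+\Lambda\left(1+\frac{22LD^2}{\eps_2}\right)\left(1+\sqrt{\frac{11cD^2}{\eps_2}}+\frac{44\ell D^2}{\eps_2}\right).
\]
\item[(c)] Along any sequence of tolerances $(\eps_1,\eps_2)\to(0,0)$, every weak accumulation point of the outputs solves \eqref{eq:P}.
\item[(d)] If $\kappa\dist(x,\cS_0)^\rho\le\GF(x)$ on $X$ for some $\kappa>0$ and $\rho\ge1$, then $\GO(\hat x)\ge-C_\oG(\eps_2/\kappa)^{1/\rho}$. The method does not use $\kappa$ or $\rho$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Combine Lemmas \ref{lem:walk} and \ref{lem:bis} with \eqref{eq:trivial}.

(b) Algorithm \ref{alg:walk} makes $I\le7\Gamma$ calls, each with $K\le1+2LD^2/\delta+2tL_\oG D^2/\eps_1$. The total is at most $7\Gamma(1+2LD^2/\delta)+14L_\oG D^2/\eps_1$. Algorithm \ref{alg:bis} makes at most $2+\lceil\log_2J\rceil\le\Lambda$ calls, each with $K\le\Gamma(1+2LD^2/\delta)+\beta\Gamma L_\oG D^2/\delta$. Its values of $\beta$ are distinct numbers $2^{-j}\beta_{\max}$, with sum at most $2\beta_{\max}$. The total is at most $\Lambda\Gamma(1+2LD^2/\delta)+4L_\oG D^2/\eps_1$.

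(c) By weak lower semicontinuity, an accumulation point $x$ has $\GF(x)\le0$ and $\GO(x)\le0$. The first inequality gives $x\in\cS_0$, since $\oM$ is maximal. For $v\in\cS_0$ and $s\in(0,1]$, test the second at $x+s(v-x)\in\cS_0$, divide by $s$, and let $s\to0$. This gives $\inner{\oG x,v-x}\ge0$.

(d) By (a), $\dist(\hat x,\cS_0)\le(\eps_2/\kappa)^{1/\rho}$. Insert this in the lower bound of (a).
\end{proof}

The tolerances need not be fixed in advance.

\begin{corollary}\label{cor:rates}
Define
\[
\omega(N)\eqdef\begin{cases}N^{-1}\log\log N&\text{if }c=\ell=0,\\ N^{-2/3}&\text{if }c>0,\ \ell=0,\\ N^{-1/2}&\text{if }\ell>0.\end{cases}
\]
Run the method in stages $j=2,3,\dots$ with $\eps_1=2^{-j}$ and $\eps_2=\omega(2^j)$. Let $\hat x_N$ be the last output available after $N$ iterations in total. Then
\[
\GO(\hat x_N)\le\cO(1/N),\qquad0\le\GF(\hat x_N)\le\cO(\omega(N)).
\]
Under the error bound of Theorem \ref{thm:main}(d), also $|\GO(\hat x_N)|=\cO(\omega(N)^{1/\rho})$.
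\end{corollary}
\begin{proof}
At stage $j$ we have $J=\cO(j)$. In the first case, $\Gamma=1$ and $\Lambda=\cO(\log j)$. In the other two, $\Gamma$ is of order $2^{j/3}$ and $2^{j/2}$, so $\Lambda=7$ for large $j$. In each case stage $j$ takes $\cO(2^j)$ iterations. The last completed stage thus satisfies $N=\cO(2^j)$, and Theorem \ref{thm:main} applies.
\end{proof}

\section{Relevant Splittings}\label{sec:split}

\subsection{Smooth Lower Levels}

Splittings as in Assumption \ref{ass:2} can be added, so the following cases may be combined.

\paragraph{Zero-sum games.}
Let $\cH=\cH_1\times\cH_2$ and $\oF=(\nabla_1\varphi,-\nabla_2\varphi)$, where $\varphi$ is convex--concave with $L$-Lipschitz gradient. Assumption \ref{ass:2} holds with $c=\ell=0$ and
\begin{equation}\label{eq:game}
\Phi(x,y)=\varphi(x^1,y^2)-\varphi(y^1,x^2).
\end{equation}
Smooth convex minimization is the special case $\Phi(x,y)=f(x)-f(y)$.

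\paragraph{Games with several players.}
Suppose that each loss $f_i$ has a Lipschitz gradient, is convex in the player's own strategy $x^i$ and concave in the others $x^{-i}$, and that $\sum_if_i$ is convex, as in \cite{JN}. The Nikaido--Isoda function $\Phi(x,y)=\sum_i[f_i(x)-f_i(y^i,x^{-i})]$ generates the pseudo-gradient, and $c=\ell=0$.

\paragraph{Affine operators.}
Let $\oF x=Ux+u_0$ with $U$ bounded, linear and monotone. The choice $\Phi(x,y)=\inner{Ux+u_0,x-y}$ gives $c=\ell=0$, and evaluating $\nabla\Phi$ uses the adjoint $U^*$. Without the adjoint one may take $\oE=\oF$ and $\ell=\frac12\norm{U+U^*}$. The instances of Lemma \ref{lem:hard} are affine, so access to $U^*$ does change the complexity.

\paragraph{Cocoercive operators.}
For nonexpansive $\mathsf T$, the operator $\oC=\Id-\mathsf T$ has $c=2$. If $U$ is bounded and linear, and $\mathsf V$ is $\mu$-strongly monotone and $L_{\mathsf V}$-Lipschitz, then $\oC=U^*\mathsf VU$ has $c=\norm U^2L_{\mathsf V}^2/\mu$. Path-flow traffic models with strongly monotone link costs have this form. In both cases $\ell=0$, and only values of $\oC$ are used.

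\subsection{Nonsmooth Zero-Sum Games}

Smoothness of a game can be replaced by access to its resolvent. Let $X=X_1\times X_2$ be nonempty, closed and convex with diameter at most $D$. Let $\varphi\colon X\to\R$ be convex and lower semicontinuous in $x^1$, and concave and upper semicontinuous in $x^2$. The operator $\oM=\partial_1\varphi\times\partial_2(-\varphi)$, with subdifferentials taken relative to $X_1$ and $X_2$, is maximally monotone \cite{Rock}. Its zeros are the saddle points of $\varphi$.

\begin{proposition}\label{prop:nonsmooth}
Let $\oM$ be as above with $\cS_0\ne\varnothing$, let $\oG$ be as in Assumption \ref{ass:1}, and fix any $L>0$. The conclusions of Theorem \ref{thm:main} hold with $c=\ell=0$ for a variant of the method in which each iteration evaluates $\varphi$, $\oG$ and a resolvent $\oJ_{\gamma\oM}$, $\gamma\le1/(2L)$, twice each.
\end{proposition}
\begin{proof}
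Here $t=1$. Define $\Phi$ by \eqref{eq:game}. In Algorithm \ref{alg:inner}, take $\oB_\beta(x,y)=(\beta\oG x,0)$ and define $\oA$ by
\[
(a,b)\in\oA(x,y)\iff(a^1,b^2)\in\oM(x^1,y^2)\ \text{ and }\ (b^1,a^2)\in\oM(y^1,x^2).
\]
Up to a permutation of blocks, $\oJ_{\gamma\oA}$ consists of two copies of $\oJ_{\gamma\oM}$. Lemma \ref{lem:fbf} still holds. Put $(a_k,b_k)=q_k-\oB_\beta p_k\in\oA p_k$. Then $a_k$ is a subgradient of $\Phi(\cdot,y_k)$ at $x_k$, and $b_k$ is one of $-\Phi(x_k,\cdot)$ at $y_k$, both relative to $X$. Define $g$ by \eqref{eq:g} with $\theta_k=\Phi(x_k,y_k)$ and $r$ the indicator of $X$; this takes one projection onto $X$.

For $(u,\xi)\in\Gr(\oM)$ we have $\inner{\xi,x_k-u}\le\Phi(x_k,u)\le\theta_k+\inner{b_k,y_k-u}$. For a saddle point $v$ we have $\inner{a_k,x_k-v}\ge\theta_k-\Phi(v,y_k)\ge\theta_k$. The first inequality gives \eqref{eq:key1} as before. The second gives, for $u\in X$,
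\[
\inner{q_k,p_k-(v,u)}_t\ge\beta\inner{\oG v,x_k-v}+\theta_k+\inner{b_k,y_k-u},
\]
and \eqref{eq:key2} follows by averaging and Lemma \ref{lem:fbf}. The rest of Section \ref{sec:analysis} uses only \eqref{eq:key1}, \eqref{eq:key2}, \eqref{eq:trivial}, the parameter values and maximality of $\oM$.
\end{proof}

The number $2L$ plays the role of the proximal parameter $\alpha$ in \cite{CMS}.

\section{Lower Complexity Bounds}\label{sec:lower}

In this section $\cH$ is infinite-dimensional and, unless stated otherwise, $r$ is the indicator of $X=\{x:\norm x\le D/2\}$. A \emph{query} is a pair $(x,y)\in\cH\times\cH$. The answer consists of $\Phi(x,y)$, $\nabla\Phi(x,y)$, and the values of $\oC,\oE,\oG$ at $x$ and $y$. An \emph{$N$-query method} is a deterministic rule which knows $r$ and all constants, makes $N$ adaptive queries, and returns a point $\hat x\in\cH$. One iteration of Algorithm \ref{alg:inner} takes four queries.

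Put $n\eqdef2N+2$. Our instances are written in an orthonormal family $e_0,\dots,e_n$ and depend on $x$ only through the coordinates $x_i\eqdef\inner{x,e_i}$. We call such an instance a \emph{chain} if, for $1\le k\le N$, all vectors in the answer lie in the span of $e_0,\dots,e_k$ whenever $x_i=y_i=0$ for all $i\ge k$. The following argument is standard.

\begin{lemma}\label{lem:resist}
For every chain and every $N$-query method, the orthonormal family can be chosen so that $\hat x_i=0$ for all $i>N$. If $\cH=\cH_1\times\cH_2$ with both factors infinite-dimensional, one can also require $e_i\in\cH_1$ for even $i$ and $e_i\in\cH_2$ for odd $i$.
\end{lemma}
\begin{proof}
Fix $e_0$. When the $k$-th query is made, choose $e_k$ orthogonal to $e_0,\dots,e_{k-1}$ and to all points queried so far, including the current ones. Answer as if the coordinates of index at least $k$ vanish; this uses only $e_0,\dots,e_k$. Once $\hat x$ is returned, complete the family with vectors orthogonal to $\hat x$ and to all queried points. All answers are correct for the completed family. Each choice is subject to finitely many linear conditions, so it can be made in either factor.
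\end{proof}

\subsection{Gap Functions}

Let $\sigma\in[\sqrt{2/n},1]$, $R\eqdef D/6$, $\nu\eqdef R/\sqrt n$ and $\eta\eqdef\sigma/\sqrt n$, so that $\eta\le\sigma^2$. Write $\tilde x_i=x_i$ for $1\le i<n$ and $\tilde x_n=\sigma x_n$. Define linear operators $S,Q,P$ by
\begin{align*}
\inner{Sx,y}&=\sum_{i=1}^{n-1}(\tilde x_{i+1}\tilde y_i-\tilde x_i\tilde y_{i+1}),\qquad
\inner{Qx,y}=\tilde x_1\tilde y_1+\sum_{i=1}^{n-1}(\tilde x_{i+1}-\tilde x_i)(\tilde y_{i+1}-\tilde y_i),\\
Px&=\big(\sigma^2(x_0+2x_n)+\eta x_0\big)e_0+\sigma^2x_ne_n .
\end{align*}
The operators $S$ and $Q$ are tridiagonal, $S$ is skew with $\norm S\le2$, and $Q$ is positive semidefinite. The block $P$ is triangular: $x_n$ affects the $e_0$-coordinate, but a query along $e_0$ does not reveal $e_n$. We have $\norm P\le3\sigma^2$ and, with $\zeta=x_0+x_n$,
\[
\inner{Px,x}=\sigma^2\zeta^2+\eta x_0^2,\qquad Px=\big(2\sigma^2\zeta-(\sigma^2-\eta)x_0\big)e_0+\sigma^2(\zeta-x_0)e_n .
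\]
Since $\sigma^2\le\sigma^4/\eta=\sigma^3\sqrt n$, it follows that
\begin{equation}\label{eq:Pcoco}
\norm{Px}^2\le10\sigma^4\zeta^2+4\sigma^4x_0^2\le10\sigma^3\sqrt n\,\inner{Px,x}.
\end{equation}
The point $x^*\eqdef\nu(e_1+\dots+e_{n-1}+\sigma^{-1}e_n)$ satisfies $\norm{x^*}^2\le\frac32R^2$ and
\begin{equation}\label{eq:xstar}
Sx^*=\nu e_1-\sigma\nu e_n,\qquad Qx^*=\nu e_1,\qquad Px^*=2\sigma\nu e_0+\sigma\nu e_n .
\end{equation}
For $\chi\in\{0,1\}$, consider
\begin{equation}\label{eq:inst}
T\eqdef S+\chi Q+P,\qquad\oF x\eqdef\tfrac L{10}T(x-x^*),\qquad\oG x\eqdef C_\oG e_0 .
\end{equation}
Then $x^*\in\cS_0$, and $Tx^*$ lies in the span of $e_0$ and $e_1$.

\begin{lemma}\label{lem:hard}
Suppose that $\chi=0$, or that $\chi=1$ and $4\sigma^3\sqrt n\le1$. If $\hat x_i=0$ for all $i>N$, then for \eqref{eq:inst}
\[
\GO(\hat x)\ge\frac{C_\oG D}{12\,\sigma\sqrt n}\qquad\text{or}\qquad\GF(\hat x)\ge\frac{LD^2\sigma}{1440\sqrt n}.
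\]
\end{lemma}
\begin{proof}
Testing with $x^*$ gives $\GO(\hat x)\ge C_\oG\hat x_0$. If $\hat x_0\ge\nu/(2\sigma)$, this is the first alternative. Assume $\hat x_0<\nu/(2\sigma)$.

Let $k=\lceil\sigma^{-2}\rceil$, so that $k\le n/2$ and $n-k\ge N+1$. Define $d$ in the span of the $e_i$ by
\[
d_0=R,\qquad\tilde d_i=-\sigma R\,(i-n+k)_+/k\quad(1\le i\le n).
\]
Then $d_n=-R$, $d_i=0$ for $1\le i\le N+1$, and $\norm d^2\le2R^2+(k-1)\sigma^2R^2\le3R^2$. Thus $\norm{x^*+d}\le3R$, that is, $x^*+d\in X$.

The coordinates $0,\dots,N$ of $Sd$ and $Qd$ vanish, and $Pd=-(\sigma^2-\eta)Re_0-\sigma^2Re_n$. With \eqref{eq:xstar} we get
\begin{align*}
\inner{Td,\hat x}&=-(\sigma^2-\eta)R\,\hat x_0\ge-\tfrac12\sigma\nu R,\\
\inner{Td,x^*}&=-\inner{d,Sx^*}+\chi\inner{d,Qx^*}+\inner{Pd,x^*}=-2\sigma\nu R,\\
\inner{Td,d}&=\eta R^2+\chi\sigma^2R^2/k\le\sigma\nu R+\chi\sigma^4R^2\le\tfrac54\sigma\nu R .
\end{align*}
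Therefore
\[
\GF(\hat x)\ge\inner{\oF(x^*+d),\hat x-x^*-d}=\tfrac L{10}\inner{Td,\hat x-x^*-d}\ge\tfrac L{40}\sigma\nu R,
\]
which is the second alternative.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $\kappa_0>0$ with the following property. Let $0\le c,\ell\le L$ and $C_\oG\ge L_\oG D$. If an $N$-query method returns an $(\eps_1,\eps_2)$-solution for every instance satisfying Assumptions \ref{ass:1} and \ref{ass:2} with these constants, then
\[
N+1\ge\kappa_0\left[\frac{L_\oG D^2}{\eps_1}+\frac{LD^2}{\eps_2}\left(1+\min\left\{\sqrt{\frac{cD^2}{\eps_2}}+\frac{\ell D^2}{\eps_2},\ \frac{C_\oG D}{\eps_1}\right\}\right)\right].
\]
\end{theorem}
\begin{proof}
\emph{Step 1: the single-level bounds.} These are classical, see \cite{OX}; we include the argument for our oracle. Take $\sigma=1$, $\nu'=D/\sqrt{8n}$ and $\mathsf Vx=\frac12(Sx-\nu'e_1)$. This operator is monotone and $1$-Lipschitz, and it vanishes at $\nu'(e_2+e_4+\dots+e_n)\in X$. At $u=\nu'(e_1+\dots+e_n)\in X$ we have $\mathsf Vu=-\frac12\nu'e_n$. Hence $\inner{\mathsf Vu,\hat x-u}=D^2/(16n)$ whenever $\hat x_n=0$.

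Apply Lemma \ref{lem:resist} to two chains with $\oC=\oE=0$. The first has $\Phi(x,y)=L\inner{\mathsf Vy,x-y}$, which is affine in each argument, and $\oG=0$. The second has $\Phi=0$, so that $\cS_0=X$, and $\oG=L_\oG\mathsf V$. We obtain
\begin{equation}\label{eq:single}
n\ge\frac{LD^2}{16\eps_2},\qquad n\ge\frac{L_\oG D^2}{16\eps_1}.
\end{equation}

\emph{Step 2: the dependence on $c$ and $\ell$.} Put $s\eqdef2880\,n\eps_2/(LD^2)$ and $\sigma\eqdef s/\sqrt n$. By \eqref{eq:single}, $\sigma\ge\sqrt{2/n}$. Suppose first that
\begin{equation}\label{eq:adm}
L\sigma^2\le\ell\qquad\text{or}\qquad L\sigma^3\sqrt n\le c .
\end{equation}
Then $\sigma\le1$. Take \eqref{eq:inst} with $\chi=0$ and $\Phi(x,y)=\frac L{10}\inner{Sy-\nu e_1,x-y}$. By \eqref{eq:xstar},
\[
\oF x-\oF_\Phi x=\tfrac L{10}(Px-2\sigma\nu e_0).
\]
In the first case of \eqref{eq:adm} this remainder is admissible as $\oE$, since $P$ is monotone and $\norm P\le3\sigma^2$. In the second it is admissible as $\oC$, by \eqref{eq:Pcoco}. The Lipschitz constants sum to at most $L/2$, and the instance is a chain. Apply Lemmas \ref{lem:resist} and \ref{lem:hard}. The second alternative reads $\GF(\hat x)\ge2\eps_2$ and is excluded, so $s\ge C_\oG D/(12\eps_1)$.

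If \eqref{eq:adm} fails, then $s^2>n\ell/L$ and $s^3>nc/L$. Substituting $n=sLD^2/(2880\eps_2)$ gives
\[
s>\frac{\ell D^2}{2880\,\eps_2},\qquad s^2>\frac{cD^2}{2880\,\eps_2}.
\]
In either case $s$ is at least an absolute constant times the minimum in the statement. Since $2N+2=n=sLD^2/(2880\eps_2)$, combining this with \eqref{eq:single} completes the proof.
\end{proof}

The second branch of the minimum gives the order $1/(\eps_1\eps_2)$ of the regularized extragradient methods. The first matches Theorem \ref{thm:main} up to $\Lambda$. The exponent $3/2$ does not rely on the presence of a convex--concave part, as we show next.

\begin{corollary}\label{cor:coco}
Let $N\ge5$. For every $N$-query method there is an instance with $\Phi=0$, $\oE=0$, $c=L$ and constant $\oG$ on which
\[
\GO(\hat x)\ge\frac{C_\oG D}{12\,n^{1/3}}\qquad\text{or}\qquad\GF(\hat x)\ge\frac{LD^2}{2880\,n^{2/3}} .
\]
In particular, finding an $(\eps,\eps)$-solution for cocoercive $\oF$ has deterministic complexity $\Theta(\eps^{-3/2})$.
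\end{corollary}
\begin{proof}
Take \eqref{eq:inst} with $\chi=1$ and $4\sigma^3\sqrt n=1$. Since $n\ge12$, we have $\sqrt{2/n}\le\sigma\le1$. The coordinates of $Tx$ are
\[
(Tx)_0=(Px)_0,\quad(Tx)_1=2\tilde x_1,\quad(Tx)_i=2(\tilde x_i-\tilde x_{i-1})\ \ (1<i<n),\quad(Tx)_n=2\sigma(\tilde x_n-\tilde x_{n-1}).
\]
With \eqref{eq:Pcoco}, this gives $\norm{Tx}^2\le4\inner{Qx,x}+\norm{Px}^2\le4\inner{Tx,x}$. So $\oC=\oF$ is admissible with $c=L$, and the instance is a chain. Lemmas \ref{lem:resist} and \ref{lem:hard} give the alternative, because $\sigma\sqrt n=(n/4)^{1/3}$. The matching upper bound is Theorem \ref{thm:main}, in which $\Lambda=7$ for small $\eps$.
\end{proof}

\subsection{Residuals}

For $x\in\dom\oM$, monotonicity gives $\GF(x)\le D\dist(0,\oM x)$. One may ask whether our rate for games holds for this stronger measure of feasibility, which is the one used in \cite{BCCH}. It does not.

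\begin{proposition}\label{prop:res}
Let $X$ be the product of the unit balls of two infinite-dimensional spaces $\cH_1,\cH_2$. For every $N$-query method there are a convex--concave $\varphi$ with $8$-Lipschitz gradient, presented through \eqref{eq:game}, and a constant $\oG$ of norm one, such that
\[
\max\big\{\GO(\hat x),\ \dist(0,\oM\hat x)\big\}\ge\frac1{4\sqrt{2N+2}} .
\]
\end{proposition}
\begin{proof}
Take $S$ with $\sigma=1$, and now let $\nu=1/\sqrt n$. Place the even $e_i$ in $\cH_1$ and the odd ones in $\cH_2$. Put $\oG x=-e_0$ and
\[
f(x)=(x_n-x_0)_+^2+(-x_n-x_0)_+^2+x_0^2,\qquad\varphi(x)=f(x)+\nu x_1-\sum_{i\text{ odd}}x_i(Sx)_i .
\]
The function $f$ is convex, depends only on even coordinates, and has a $6$-Lipschitz gradient. The sum is bilinear in the odd and even coordinates. So $\varphi$ is convex--concave, and $\oF x=Sx-\nu e_1+\nabla f(x)$ is $8$-Lipschitz. Since $f$ is even in $x_n$, the $e_n$-coordinate of $\nabla f$ vanishes when $x_n=0$. The instance is therefore a chain, and by Lemma \ref{lem:resist} we may assume $\hat x_n=0$.

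At $v=\frac\nu2e_0+\nu(e_1+\dots+e_n)\in X$ we have $Sv=\nu e_1-\nu e_n$ and $\nabla f(v)=\nu e_n$. Thus $v\in\cS_0$ and $\GO(\hat x)\ge\nu/2-\hat x_0$, which suffices if $\hat x_0\le\nu/4$. Otherwise $(\oF\hat x)_0=2\hat x_0>\nu/2$. The $e_0$-coordinate of any normal vector to $X$ at $\hat x$ is a nonnegative multiple of $\hat x_0$, so $\dist(0,\oM\hat x)>\nu/2$. If $\hat x\notin X$, the distance is infinite.
\end{proof}

\section{Conclusion}\label{sec:conc}

Choosing the Tikhonov parameter from a computed infeasibility certificate lowers the cost of an $(\eps,\eps)$-solution of \eqref{eq:P} from $\eps^{-2}$ to the optimal order $\eps^{-3/2}$ for cocoercive lower levels. For convex--concave lower levels, it brings the cost within a double logarithm of that of a single-level problem.

We do not know whether this double logarithm is necessary, and our lower bounds concern deterministic methods only. The method needs the constants in Assumptions \ref{ass:1} and \ref{ass:2}. Finally, the set-valued part of $\oM$ is here the subdifferential of a convex or a saddle function. For the arbitrary maximally monotone operators allowed in \cite{CMS}, we claim no improvement.

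\begin{thebibliography}{99}\small
\bibitem{ACF} M.~M. Alves, K.~Chen, and E.~H. Fukuda. An inertial iteratively regularized extragradient method for bilevel variational inequality problems. arXiv:2507.16640.
\bibitem{BC} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2nd edition, 2017.
\bibitem{BCCH} R.~I. Bo\c{t}, E.~Chenchene, E.~R. Csetnek, and D.~A. Hulett. Fast diagonal methods for hierarchical variational inequalities. arXiv:2612.45819.
\bibitem{CMS} D.~Cortild, M.~Marschner, and M.~Staudigl. Regularization methods for solving hierarchical variational inequalities with complexity guarantees. arXiv:2512.20772.
\bibitem{DMSS} P.~Dvurechensky, M.~Marschner, S.~Shtern, and M.~Staudigl. Extragradient methods with complexity guarantees for hierarchical variational inequalities. arXiv:2512.20791.
\bibitem{JV} K.~Jain and V.~V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. \emph{J. ACM}, 48(2):274--296, 2001.
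\bibitem{JSSW} R.~Jiang, X.~Shi, W.~Song, and J.~Wang. Value-function root-finding algorithms for composite convex simple bilevel optimization. arXiv:2409.08948.
\bibitem{JN} A.~Juditsky and A.~Nemirovski. On well-structured convex-concave saddle point problems and variational inequalities with monotone operators. arXiv:2102.01002.
\bibitem{Krauss} E.~Krauss. A representation of maximal monotone operators by saddle functions. \emph{Rev. Roumaine Math. Pures Appl.}, 30, 1985.
\bibitem{MS} R.~D.~C. Monteiro and B.~F. Svaiter. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. \emph{SIAM J. Optim.}, 20(6):2755--2787, 2010.
\bibitem{Nem} A.~Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM J. Optim.}, 15(1):229--251, 2004.
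\bibitem{NY} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{OX} Y.~Ouyang and Y.~Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Math. Program.}, 185:1--35, 2021.
\bibitem{Polyak} B.~T. Polyak. A general method of solving extremum problems. \emph{Soviet Math. Dokl.}, 8:593--597, 1967.
\bibitem{Rock} R.~T. Rockafellar. Monotone operators associated with saddle-functions and minimax problems. \emph{Proc. Sympos. Pure Math.}, 18(1):241--250, 1970.
\bibitem{SY} S.~Samadi and F.~Yousefian. Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities. \emph{SIAM J. Optim.}, 35(1):369--399, 2025.
\bibitem{SS} M.~V. Solodov and B.~F. Svaiter. A new projection method for variational inequality problems. \emph{SIAM J. Control Optim.}, 37(3):765--776, 1999.
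\bibitem{Tseng} P.~Tseng. A modified forward-backward splitting method for maximal monotone mappings. \emph{SIAM J. Control Optim.}, 38(2):431--446, 2000.
\bibitem{WSJ} J.~Wang, X.~Shi, and R.~Jiang. Near-optimal convex simple bilevel optimization with a bisection method. arXiv:2402.05415.
\bibitem{Xu} Y.~Xu. First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. arXiv:2010.02282.
\bibitem{Yam} I.~Yamada. The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In \emph{Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications}, pages 473--504. Elsevier, 2001.
\bibitem{ZFA} B.~H. Zhang, G.~Farina, I.~Anagnostides, et al. Computing optimal equilibria and mechanisms via learning in zero-sum extensive-form games. arXiv:2306.05216.
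\bibitem{ZCXZ} H.~Zhang, L.~Chen, J.~Xu, and J.~Zhang. Functionally constrained algorithm solves convex simple bilevel problems. arXiv:2409.06530.
\end{thebibliography}

\end{document}
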